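# The Streaming Switching Lemma: Optimal Advantage Analysis for Memory-Bounded Distinguishers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well an algorithm with $S$ bits of memory can tell whether a stream of $Q$ elements of $[N]$ was drawn with or without replacement. This quantity governs the security of block cipher modes against memory-bounded attackers, and its order of magnitude has remained open. We determine it, including the leading constant, uniformly in $N$ and $Q$. Up to a factor tending to one as $S$ grows, the optimal advantage equals the probability that an i.i.d. stream repeats one of its first $S/\log_2 S$ elements. In the small-advantage, memory-limited regime this is $QS/(N\log_2 S)$, which improves both the best known upper bound $O(QS\log Q/N)$ and the standard attack. We also improve the time-memory trade-off for encryption by the XOR of several function values, and determine it up to logarithmic factors for $S\le\sqrt N$. Our proofs adapt a variance argument that Zurek and Chen developed for long-horizon Markov decision processes.

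## 1 Introduction

Security proofs in symmetric cryptography often begin by replacing a random permutation of $[N]$ with a random function. The switching lemma (see Bellare and Rogaway, 2006) bounds the cost of this step by the probability of a collision among $Q$ outputs, which is about $Q^2/(2N)$. An attacker who attains this bound must remember a great deal, and memory is often scarcer than time. Jaeger and Tessaro (2019) therefore asked what the switching lemma becomes when the attacker sees each output once and keeps only $S$ bits. The best known upper bound for small advantage and the standard attack differ by a factor of order $\log Q\log N$. For 128-bit blocks this factor is in the thousands.

We answer the question asymptotically exactly. A memory of $S$ bits is worth $S/\log_2 S$ remembered elements, however long the elements are. This holds for every $N$ and $Q$, and at every level of advantage. We also give an upper bound with explicit small constants that holds for all parameters.

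The same method applies to the encryption scheme of Bellare, Goldreich and Krawczyk (1999), which masks each message with the XOR of $d$ values of a random function. We show that it is secure for order $\min\{(N/S)^d,N^{d/2}\}$ messages. The previous guarantee was $(N/S)^{d/2}$.

Our main tool comes from the analysis of the plug-in approach for Markov decision processes (MDPs) by Zurek and Chen (2024). They must bound the variance of a value function computed in one model but averaged along trajectories of another. They observe that the mismatch is an error term of the very kind they are bounding, with the value function replaced by its square. The acceptance probability of a distinguisher is a value function, and the same observation applies to it.

### 1.1 Related Work

| Reference | Advantage | Type | Condition |
|---|---|---|---|
| Jaeger and Tessaro (2019) | $O(\sqrt{QS/N})$ | Upper bound | A combinatorial conjecture |
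| Shahaf et al. (2020) | $O(\sqrt{QS/(N\log N)})$ | Upper bound | $S=\Omega(\log N)$, $Q\le N^{1-\Omega(1)}$ |
| Dinur (2020) | $O(QS\log Q/N)$ | Upper bound | |
| Storing whole elements | $\Omega(QS/(N\log N))$ | Attack | $S=\Omega(\log N)$ |
| Our Theorem 2 | $2QS/(N\log_2(1+S/12))$ | Upper bound | None |
| Our Theorem 1 | $(1+o(1))\,QS/(N\log_2 S)$ | Both | $S\to\infty$ |

**Table 1: Bounds for the streaming switching lemma.** The attack row and the last row are displayed for the regime where the expression is much smaller than $\min\{1,Q^2/N\}$. Theorem 1 covers all regimes.

Table 1 lists the best results known to us. Shahaf et al. (2020) bound a Kullback–Leibler divergence, and also obtain $O(\sqrt{QS/N})$ without the restriction $Q\le N^{1-\Omega(1)}$. Passing from divergence to advantage costs a square root. Dinur (2020) avoids the square root by a reduction from set disjointness, at the price of a factor $\log Q$. Our attack uses short fingerprints, an idea familiar from one-way protocols for sparse disjointness (Dasgupta et al., 2012).

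For the XOR scheme, Dai et al. (2020) prove security for order $(N/S)^{d/2}$ messages and study attacks. They obtain the exponent $d$ for a different construction, due to Tessaro and Thiruvengadam (2018), which uses an extractor. Garg et al. (2020) give related memory lower bounds for sparse parities.

In reinforcement learning, recursions over higher-order variances also appear in Li et al. (2020) and Zhang et al. (2021). Zurek and Chen (2024) iterate over the powers $2,4,8,\dots$ of the value function. We stop after one squaring by using $\mathrm{Var}(W^2)\le4\,\mathrm{Var}(W)$ for $W\in[0,1]$, as in Chen et al. (2021). Zurek and Chen (2026) give another simplified error decomposition for MDPs. Tracking acceptance probabilities layer by layer is standard for branching programs (e.g., Braverman et al., 2014).

## 2 Problem Setup

An *$S$-bit distinguisher* has at most $2^S$ states, a fixed initial state $\sigma_0$, and update maps $f_0,\dots,f_{Q-1}$. On a stream $X_1,\dots,X_Q$ it computes $\sigma_{t+1}=f_t(\sigma_t,X_{t+1})$, and it accepts or rejects according to $\sigma_Q$. The maps are arbitrary.

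Each problem specifies an *ideal* stream, which is i.i.d. from a law $\mu$, and a *real* stream. Let $p_0$ and $p_1$ be the respective acceptance probabilities. The *optimal advantage* is the maximum of $p_1-p_0$ over all $S$-bit distinguishers. It also bounds $|p_1-p_0|$, by complementing the output. Randomization does not help, since the coins can be fixed.

**Permutation stream** Here $\mu$ is uniform on $[N]$, and the real stream is drawn uniformly without replacement, with $2\le Q\le N$. The two streams are the answers of a random function and of a random permutation to $Q$ distinct queries. We write $\mathrm{Adv}^{\mathrm{perm}}$ for the optimal advantage. For an integer $k\ge1$ define
$$
\beta_k=1-\prod_{t=0}^{Q-1}\Big(1-\frac{\min\{t,k\}}{N}\Big).
$$
This is the probability that the ideal stream repeats one of its first $k$ elements. For $k\ge Q-1$ it is the total variation distance between the two streams.

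**XOR stream** Let $F:[N]\to\{0,1\}^\ell$ be uniformly random and fixed throughout the stream. A real element is $(R,F(R_1)\oplus\dots\oplus F(R_d))$ for a fresh uniform $R\in[N]^d$. An ideal element is $(R,Y)$ for a fresh uniform $Y\in\{0,1\}^\ell$. We write $\mathrm{Adv}^{\oplus d}$ for the optimal advantage. The case $d=1$ is randomized counter mode on one-block messages.

The symbols $C_1,C_2$ denote absolute constants, and $\widetilde O,\widetilde\Theta$ hide powers of $\log N$.

## 3 Main Results

### 3.1 Switching Lemma

Our main theorem identifies the optimal advantage.

**Theorem 1.** *Suppose $S\ge C_1$, and let $k=\lfloor S/\log_2S\rfloor$. Then for all $2\le Q\le N$,*
$$
\left|\frac{\mathrm{Adv}^{\mathrm{perm}}}{\beta_k}-1\right|\le C_2\,\frac{\ln\ln S}{\ln S}.
$$

The error is relative, so the theorem is informative even when the advantage is tiny. As $S\to\infty$, it has three notable cases.

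- If $k=o(Q)$ and $Qk=o(N)$, the advantage is $(1+o(1))\,QS/(N\log_2S)$.
- If $k=o(Q)$ and $Qk/N\to c$, the advantage tends to $1-e^{-c}$.
- If $k\ge Q-1$, the full birthday advantage is attained asymptotically. About $Q\log_2Q$ bits suffice for this, regardless of $N$.

For concrete parameters the following form is more convenient.

**Theorem 2.** *For all $S\ge1$ and $2\le Q\le N$,*
$$
\mathrm{Adv}^{\mathrm{perm}}\le\frac{2QS}{N\log_2(1+S/12)}.
$$

With $N=2^{128}$, $Q=2^{64}$ and $S=2^{50}$, this is below $2^{-18}$. For comparison, $\sqrt{QS/N}=2^{-7}$ and $QS\log_2Q/N=2^{-8}$.

Theorem 2 also yields a finite de Finetti theorem for bounded memory. Conditioning on the multiset of values shows that the same bound applies to distinguishing the first $Q$ terms of an exchangeable sequence of length $N$ from a mixture of i.i.d. sequences. Without a memory bound, the error can be of order $Q^2/N$ (Diaconis and Freedman, 1980).

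### 3.2 XOR-Based Encryption

Let $A(R)$ be the set of indices that occur an odd number of times in $R$.

**Theorem 3.** *Suppose $S\ge d$, and let $\xi=\mathbb E\big[(16S/N)^{|A(R)|}\big]$. Then for all $Q$ and $\ell$,*
$$
\mathrm{Adv}^{\oplus d}\le4\sqrt{Q\xi}.
$$
*With $\rho=16S/N$, we have $\xi\le(\rho+\sqrt{d/N})^d$. For odd $d$ we also have $\xi\le d\rho(\rho+\sqrt{d/N})^{d-1}$.*

The term $\sqrt{d/N}$ comes from repeated indices. If the $d$ indices of each element are drawn without replacement, the same proof gives the bound with $\xi=(16S/N)^d$.

**Corollary 4.** *Fix $d$, and suppose $c_d\log N\le S\le N$ for a large enough constant $c_d$. Let $Q^\star$ be the least $Q$ with $\mathrm{Adv}^{\oplus d}\ge1/4$. With constants depending only on $d$:*

1. *If $S\le\sqrt N$ and $d$ is even, then $Q^\star=\Theta(N^{d/2})$.*
2. *If $S\le\sqrt N$ and $d$ is odd, then $Q^\star=\widetilde\Theta(N^{(d+1)/2}/S)$.*
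3. *If $S>\sqrt N$, then $\Omega((N/S)^d)\le Q^\star\le\widetilde O(S(N/S)^d)$.*

In the third case we square the earlier guarantee, but we do not close the remaining gap of a factor $S$.

For $d=1$ the square root in Theorem 3 can be removed. The bound of Jaeger and Tessaro (2019) for this stream has order $\sqrt{QS/N}$.

**Theorem 5.** *For all $S\ge1$, $Q$ and $\ell$,*
$$
\mathrm{Adv}^{\oplus1}\le\frac{3QS}{N\log_2(1+S/12)}.
$$

### 3.3 Matching Attack

The lower bound in Theorem 1 is attained by the following distinguisher.

> **Algorithm 1: Fingerprint attack**
>
> **Input:** disjoint buckets $U_1,\dots,U_m\subseteq[N]$, each of size $w$; a capacity $j$
>
> 1. Set $\mathcal L=\emptyset$.
> 2. For each stream element that lies in some bucket $U_i$:
>    - if $i\in\mathcal L$, reject;
>    - otherwise, if $|\mathcal L|<j$, add $i$ to $\mathcal L$.
> 3. Accept.

**Theorem 6.** *In the setting of Theorem 1, there are $m,w,j$ such that Algorithm 1, run on a suitable prefix of the stream, uses at most $S$ bits and has advantage at least $\big(1-C_2\frac{\ln\ln S}{\ln S}\big)\beta_k$.*

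The buckets cover only enough of $[N]$ to receive slightly more than $k$ stream elements. About $k^2$ buckets then suffice, and a set of $k$ of them takes about $k\log_2k$ bits. False matches can far outnumber true repetitions, but they occur at nearly the same rate in both streams.

## 4 Proof Techniques

We sketch why the advantage is $O(QS/N)$, using $\lesssim$ to suppress constants.

Let $V_t(\sigma)$ be the probability of accepting from state $\sigma$ at time $t$ when the rest of the stream is ideal. Define
$$
\Delta_{t,\sigma}(x)=V_{t+1}(f_t(\sigma,x))-V_t(\sigma),\qquad v_t(\sigma)=\mu(\Delta_{t,\sigma}^2),
$$
and note that $\mu(\Delta_{t,\sigma})=0$. With expectations taken under the real stream, telescoping gives a simulation lemma:
$$
p_1-p_0=\sum_{t<Q}\mathbb E\,\Delta_{t,\sigma_t}(X_{t+1}).\tag{1}
$$
For the permutation stream and any $g$ with $\mu(g)=0$,
$$
\mathbb E[g(X_{t+1})\mid X_1,\dots,X_t]=-\frac1{N-t}\sum_{i\le t}g(X_i).\tag{2}
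$$
By Bernstein's inequality and a union bound over the $2^S$ states, the sum in (2) for $g=\Delta_{t,\sigma}$ is $\lesssim S+\sqrt{St\,v_t(\sigma)}$ in absolute value. For $Q\le N/2$, Cauchy–Schwarz then gives
$$
p_1-p_0\lesssim\frac QN\Big(S+\sqrt{S\mathcal V}\Big),\qquad\text{where }\mathcal V=\sum_{t<Q}\mathbb E\,v_t(\sigma_t).\tag{3}
$$

If the states $\sigma_t$ came from the ideal stream, the law of total variance would give $\mathcal V\le1$. They come from the real stream, and the trivial bound $\mathcal V\le Q$ is too weak.

This is the obstacle that Zurek and Chen (2024) overcome by squaring. Telescoping $V_t^2$ writes $\mathcal V$ as a term at most $1$ plus a sum of the same form as (1). The same reasoning applies to that sum, so
$$
\mathcal V\lesssim1+\frac QN\Big(S+\sqrt{S\mathcal V}\Big).
$$
Hence $\mathcal V\lesssim1$ whenever $QS\le N$, and (3) gives $O(QS/N)$.

The variance term in (3) is now smaller than the other term by a factor $\sqrt S$. Bennett's inequality converts this slack into the factor $1/\log S$. The exact curve in Theorem 1 comes from the one-sided bound $-\Delta_{t,\sigma}\le V_t(\sigma)$, which makes the recursion multiplicative.

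For the XOR stream, squaring is used a second time, to prove the Bernstein-like inequality itself. The square of a function of an XOR is again a function of that XOR, so the relevant moment bound can be applied to its own variance term.

## 5 Conclusion

We determined the optimal advantage in the streaming switching lemma up to a factor $1+o(1)$, and the security threshold of XOR-based encryption up to logarithmic factors for $S\le\sqrt N$. The XOR threshold for larger memory remains open. Our argument relies on a single pass and on classical memory, and it would be interesting to obtain equally sharp results without these restrictions.

## References

- M. Bellare, O. Goldreich and H. Krawczyk. Stateless evaluation of pseudorandom functions: Security beyond the birthday barrier. *CRYPTO*, 1999.
- M. Bellare and P. Rogaway. The security of triple encryption and a framework for code-based game-playing proofs. *EUROCRYPT*, 2006.
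- M. Braverman, A. Rao, R. Raz and A. Yehudayoff. Pseudorandom generators for regular branching programs. *SIAM Journal on Computing*, 2014.
- L. Chen, M. Jafarnia-Jahromi, R. Jain and H. Luo. Implicit finite-horizon approximation and efficient optimal algorithms for stochastic shortest path. *NeurIPS*, 2021.
- W. Dai, S. Tessaro and X. Zhang. Super-linear time-memory trade-offs for symmetric encryption. *TCC*, 2020.
- A. Dasgupta, R. Kumar and D. Sivakumar. Sparse and lopsided set disjointness via information theory. *RANDOM*, 2012.
- P. Diaconis and D. Freedman. Finite exchangeable sequences. *Annals of Probability*, 1980.
- I. Dinur. On the streaming indistinguishability of a random permutation and a random function. *EUROCRYPT*, 2020.
- S. Garg, P. Kothari and R. Raz. Time-space tradeoffs for distinguishing distributions and applications to security of Goldreich's PRG. *RANDOM*, 2020.
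- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.
- J. Jaeger and S. Tessaro. Tight time-memory trade-offs for symmetric encryption. *EUROCRYPT*, 2019.
- G. Li, Y. Wei, Y. Chi, Y. Gu and Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. *NeurIPS*, 2020.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- I. Shahaf, O. Ordentlich and G. Segev. An information-theoretic proof of the streaming switching lemma for symmetric encryption. *ISIT*, 2020.
- S. Tessaro and A. Thiruvengadam. Provable time-memory trade-offs: Symmetric cryptography against memory-bounded adversaries. *TCC*, 2018.
- Z. Zhang, X. Ji and S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*, 2021.
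- M. Zurek and Y. Chen. The plug-in approach for average-reward and discounted MDPs: Optimal sample complexity analysis. arXiv, 2024.
- M. Zurek and Y. Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

## A Additional Notation and Guide to Appendices

### A.1 Additional Notation

We keep $V_t$, $\Delta_{t,\sigma}$, $v_t$ and $\mathcal V$ from Section 4, and we use the exact identities (1) and (2). Expectations involving the stream refer to the real stream unless stated otherwise.

Let $\phi(\lambda)=e^\lambda-1-\lambda$. Since $\phi(u)/u^2$ is increasing on $\mathbb R$, every $h\le1$ with $\mu(h)=0$ satisfies
$$
\mu(e^{\lambda h})\le\exp\big(\phi(\lambda)\mu(h^2)\big)\qquad(\lambda>0).\tag{4}
$$
By concavity, for $x\ge0$,
$$
1-e^{-cx}\le c(1-e^{-x})\ \text{ if }c\ge1,\qquad 1-e^{-cx}\ge c(1-e^{-x})\ \text{ if }0\le c\le1.\tag{5}
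$$

In the proofs of Theorems 1 and 6, $S$ exceeds a large absolute constant, and $O(\cdot)$ hides only absolute constants. There we write
$$
\eta=\frac1{\ln S},\qquad \varepsilon=\frac{\ln\ln S}{\ln S},\qquad \Psi_j(z)=\sum_{i=0}^{z-1}\min\{i,j\},\qquad B=\frac{\Psi_k(Q)}N,\qquad \kappa=\min\{Q-1,k\}.
$$
For $t<Q$ we have $\kappa t/(Q-1)\le\min\{t,k\}\le\kappa$. Together with $1-x\le e^{-x}$, this gives
$$
\frac{Q\kappa}{2N}\le B\le\frac{Q\kappa}N,\qquad\beta_k\ge1-e^{-B}.\tag{6}
$$

We use two published results.

- **Hoeffding's comparison** (Hoeffding, 1963, Theorem 4). Let $\psi$ be continuous and convex. The expectation of $\psi$ applied to a sum of $t$ draws from a finite population is no larger without replacement than with replacement.
- **Bonami's inequality** (O'Donnell, 2014, Theorem 9.21). A polynomial $P$ of degree at most $j$ in independent uniform signs satisfies $\|P\|_p\le(p-1)^{j/2}\|P\|_2$ for all $p\ge2$.

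### A.2 Guide to Appendices

Appendix B proves the general variance bound, Theorem 2, and the upper bound in Theorem 1. Appendix C proves Theorem 3, Corollary 4 and Theorem 5. Appendix D proves Theorem 6, which supplies the lower bound in Theorem 1.

## B Proofs of Switching Theorems

### B.1 Higher-order variance bounds

The first lemma applies to any real stream.

**Lemma 7.** *Fix a distinguisher and $a,b\ge0$. Suppose that for every $t<Q$, and every family $(g_\sigma)$ with $\mu(g_\sigma)=0$ and $\|g_\sigma\|_\infty\le1$,*
$$
\mathbb E\,g_{\sigma_t}(X_{t+1})\le a\,\mathbb E\,\mu(g_{\sigma_t}^2)+b.\tag{7}
$$

1. *If $a\le1/8$, then $\mathcal V\le2(1+Qb)$ and $p_1-p_0\le a\mathcal V+Qb$.*
2. *If $a\le Qb/8$, then $p_1-p_0\le\frac32Qb$.*

*Proof.* Applying (7) to each term of (1) gives $p_1-p_0\le a\mathcal V+Qb$.

Fix $t$ and $\sigma$. Let $W(x)=V_{t+1}(f_t(\sigma,x))\in[0,1]$ and $\Gamma_{t,\sigma}=\mu(W^2)-W^2$. This function is centered and bounded by $1$ in absolute value. Its variance satisfies
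$$
\mu(\Gamma_{t,\sigma}^2)\le\mu\big((W^2-\mu(W)^2)^2\big)\le4v_t(\sigma).
$$
Since $\mu(W^2)=V_t(\sigma)^2+v_t(\sigma)$, we have
$$
v_t(\sigma_t)=V_{t+1}(\sigma_{t+1})^2-V_t(\sigma_t)^2+\Gamma_{t,\sigma_t}(X_{t+1}).
$$
Sum over $t$, take expectations, and apply (7) to $\Gamma$. This gives $\mathcal V\le1+4a\mathcal V+Qb$, and the first claim follows.

The second claim is trivial if $Qb\ge1$. Otherwise $a\le1/8$ and $\mathcal V\le4$, so $a\mathcal V\le Qb/2$. ∎

### B.2 Bernstein-like inequalities

**Lemma 8.** *Consider the permutation stream with $Q<N$, and fix $t<Q$ and $\lambda>0$. For a family $(h_\sigma)$ with $\mu(h_\sigma)=0$ and $h_\sigma\le1$, let*
$$
Z=\max_\sigma\Big\{\lambda\sum_{i\le t}h_\sigma(X_i)-t\phi(\lambda)\mu(h_\sigma^2)\Big\}.
$$
*Then $\mathbb Ee^Z\le2^S$. Consequently (7) holds with*
$$
a=\frac{Q\phi(\lambda)}{\lambda(N-Q)},\qquad b=\frac{S\ln2}{\lambda(N-Q)}.\tag{8}
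$$

*Proof.* For each fixed $\sigma$, Hoeffding's comparison and (4) show that the exponential of the expression in braces has expectation at most $1$. Summing over $\sigma$ gives $\mathbb Ee^Z\le2^S$. By Jensen's inequality, $\mathbb EZ\le S\ln2$.

Now take $h_\sigma=-g_\sigma$. The state $\sigma_t$ is a function of $X_1,\dots,X_t$, so (2) gives
$$
\mathbb E\,g_{\sigma_t}(X_{t+1})=\frac{\mathbb E\sum_{i\le t}h_{\sigma_t}(X_i)}{N-t}\le\frac{S\ln2+t\phi(\lambda)\,\mathbb E\,\mu(g_{\sigma_t}^2)}{\lambda(N-t)}.
$$
Since $t<Q$, this implies (7) with the values in (8). ∎

### B.3 Completing the proof of Theorem 2

We have $S/\log_2(1+S/12)\ge12\ln2$, so the claimed bound exceeds $1$ when $Q>N/4$. Assume $Q\le N/4$, and take $\lambda=\ln(1+S/12)$ in Lemma 8. Then $\phi(\lambda)\le S/12\le(S\ln2)/8$, so $a\le Qb/8$. Lemma 7 gives
$$
p_1-p_0\le\frac32\cdot\frac{QS}{(N-Q)\log_2(1+S/12)}\le\frac{2QS}{N\log_2(1+S/12)}.\qquad∎
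$$

### B.4 Completing the proof of Theorem 1

The lower bound is Theorem 6, so we prove the upper bound.

If $Q\le k+1$, then $\beta_k$ is the total variation distance, which bounds every advantage. If $B\ge\ln\ln S$, then $\beta_k\ge1-\eta$ by (6), and the bound is again immediate. Assume from now on that $Q>k+1$ and $B<\ln\ln S$. By (6), $Qk/N\le2B$, and in particular $Q/N\le\eta$.

**Total variance.** Take $\lambda=\ln S-3\ln\ln S$, so that $\phi(\lambda)\le\eta^3S$ and $S/\lambda=O(k)$. The quantities in (8) satisfy $a=O(\eta^3B)$ and $Qb=O(B)$. In particular $a\le1/8$, so Lemma 7 gives
$$
\mathcal V=O(1+B).\tag{9}
$$

**Multiplicative recursion.** Fix $t$, and set
$$
c_\sigma=V_t(\sigma)+\eta\in[\eta,2],\qquad h_\sigma=-\Delta_{t,\sigma}/c_\sigma.
$$
The function $h_\sigma$ is centered, and $h_\sigma\le1$ because $V_{t+1}\ge0$. Let $y_t=\mathbb E\,V_t(\sigma_t)+\eta$. By (2),
$$
(N-t)(y_{t+1}-y_t)=\mathbb E\Big[c_{\sigma_t}\sum_{i\le t}h_{\sigma_t}(X_i)\Big].\tag{10}
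$$
We bound the right side in two ways. First, it is at most $ty_t$. Second, with $Z$ as in Lemma 8, it is at most
$$
\frac{\mathbb E[c_{\sigma_t}Z]}\lambda+\frac{t\phi(\lambda)}{\lambda\eta}\,\mathbb E\,v_t(\sigma_t).
$$
Put $z_0=S\ln2+\ln(2/\eta)$. Then $\mathbb E(Z-z_0)_+\le\mathbb Ee^{Z-z_0}\le\eta/2$. Therefore
$$
\mathbb E[c_{\sigma_t}Z]\le z_0y_t+\eta\le(z_0+1)y_t.
$$
Let $K=(z_0+1)/\lambda$, which satisfies $k\le K\le(1+O(\varepsilon))k$. Using the better of the two bounds in (10), we obtain
$$
y_{t+1}\le\Big(1+\frac{\min\{t,K\}}{N-Q}\Big)y_t+\frac a\eta\,\mathbb E\,v_t(\sigma_t).\tag{11}
$$

**Combining the bounds.** Define
$$
B'=\sum_{t<Q}\frac{\min\{t,K\}}{N-Q}\le\frac Kk\cdot\frac N{N-Q}\,B\le(1+O(\varepsilon))B.
$$
Unrolling (11) gives $e^{-B'}y_Q\le y_0+a\mathcal V/\eta$. Since $y_Q\le1+\eta$,
$$
p_1-p_0=y_Q-y_0\le(1+\eta)(1-e^{-B'})+\frac{a\mathcal V}\eta.
$$
By (5) and (6), the first term is at most $(1+O(\varepsilon))\beta_k$.

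By (9), the second term is $O(\eta^2B(1+B))$. We have $B\le(1+B)(1-e^{-B})$ and $B<\ln\ln S$, so this term is $O(\varepsilon^2)\beta_k$. ∎

## C Proofs of XOR Theorems

For $A\subseteq[N]$, write $F(A)=\bigoplus_{i\in A}F(i)$. Throughout, $Y$ is uniform on $\{0,1\}^\ell$.

### C.1 Higher-order variance bounds

**Lemma 9.** *Let $j\ge1$, $p\ge2$ and $\Lambda=(4p)^j$. For each $A\subseteq[N]$ of size $j$, let $h_A:\{0,1\}^\ell\to[-1,1]$ satisfy $\mathbb Eh_A(Y)=0$. If $\sum_A\mathbb Eh_A(Y)^2\le s^2$, then*
$$
\Big\|\sum_Ah_A(F(A))\Big\|_p\le s\sqrt\Lambda+\Lambda.
$$

*Proof.* We begin with a standard symmetrization (see O'Donnell, 2014, Section 10.4). Let $W$ be centered, let $W'$ be an independent copy, and let $\zeta$ be an independent uniform sign. For any constant $c$,
$$
\|c+\tfrac12W\|_p\le\|c+\tfrac12(W-W')\|_p=\|c+\tfrac12\zeta(W-W')\|_p\le\|c+\zeta W\|_p.\tag{12}
$$
The three steps use Jensen's inequality, symmetry, and the triangle inequality.

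Write $H_A=h_A(F(A))$. Condition on all values of $F$ other than $F(i)$. Then $H_A$ is constant if $i\notin A$ and centered if $i\in A$. We may therefore apply (12) to one coordinate at a time in $\sum_A2^{-j}H_A$, each time replacing a factor $\frac12$ by an independent sign $\zeta_i$. Following this with Bonami's inequality, conditionally on $F$, gives
$$
\Big\|\sum_AH_A\Big\|_p^2\le4^j\Big\|\sum_AH_A\prod_{i\in A}\zeta_i\Big\|_p^2\le\Lambda\Big\|\sum_AH_A^2\Big\|_{p/2}.\tag{13}
$$

Let $\Phi$ be the supremum of $\|\sum_AH_A\|_p$ over all families satisfying the hypotheses. It is finite. The squared and recentered family $h_A^2-\mathbb Eh_A(Y)^2$ satisfies the same hypotheses, because $h_A^4\le h_A^2$. So (13) gives $\Phi^2\le\Lambda(s^2+\Phi)$, which implies $\Phi\le s\sqrt\Lambda+\Lambda$. ∎

### C.2 Bernstein-like inequalities

**Lemma 10.** *Consider the XOR stream with $S\ge d$. For every $t<Q$ and every family $(g_\sigma)$ as in Lemma 7,*
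$$
\mathbb E\,g_{\sigma_t}(X_{t+1})\le\sqrt{\xi\,\mathbb E\,\mu(g_{\sigma_t}^2)}+2\xi.
$$

*Proof.* Let $\pi_j=\mathbb P(|A(R)|=j)$ and $\xi_j=\pi_j(16S/N)^j$, so that $\xi=\sum_j\xi_j$. We consider only $j$ with $\pi_j>0$. By symmetry, $A(R)$ equals any given set of size $j$ with probability $q_j=\pi_j/\binom Nj$.

Define
$$
\bar g_{\sigma,A}(y)=\mathbb E[g_\sigma(R,y)\mid A(R)=A],\qquad h_{\sigma,A}=\tfrac12\big(\bar g_{\sigma,A}-\mathbb E\,\bar g_{\sigma,A}(Y)\big),
$$
$$
U_{\sigma,j}=\sum_{|A|=j}h_{\sigma,A}(F(A)),\qquad s_{\sigma,j}^2=\sum_{|A|=j}\mathbb E\,h_{\sigma,A}(Y)^2.
$$
Then $|h_{\sigma,A}|\le1$, and Jensen's inequality gives
$$
\sum_j4q_js_{\sigma,j}^2\le\mu(g_\sigma^2).\tag{14}
$$
Given $F$, the element $X_{t+1}$ is independent of $\sigma_t$. Since $\mu(g_\sigma)=0$, it follows that
$$
\mathbb E\,g_{\sigma_t}(X_{t+1})=\sum_j2q_j\,\mathbb E\,U_{\sigma_t,j}.\tag{15}
$$

The term $j=0$ is at most $2\xi_0$. For $j\ge1$, take $p=2S/j\ge2$, so that $\Lambda=(8S/j)^j$. Let
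$$
M=\max_\sigma\frac{|U_{\sigma,j}|}{s_{\sigma,j}\sqrt\Lambda+\Lambda}.
$$
By Lemma 9, $\mathbb EM^p\le2^S$, so $\|M\|_2\le2^{S/p}=2^{j/2}$. Cauchy–Schwarz then gives
$$
\mathbb E\,U_{\sigma_t,j}\le2^{j/2}\Big(\sqrt{\Lambda\,\mathbb E\,s_{\sigma_t,j}^2}+\Lambda\Big).
$$
Since $\binom Nj\ge(N/j)^j$, we have $2^jq_j\Lambda\le\xi_j$. Hence the $j$th term of (15) is at most
$$
\sqrt{\xi_j\,\mathbb E[4q_js_{\sigma_t,j}^2]}+2\xi_j.
$$
Summing over $j$, and using Cauchy–Schwarz and (14), proves the lemma. ∎

### C.3 Proof of Theorem 3

Let $x=\sqrt{Q\xi}$. The bound is trivial if $x>1/4$, so assume $x\le1/4$. By Lemma 10 and the AM–GM inequality, (7) holds with
$$
a=\frac x2\le\frac18,\qquad b=\frac\xi{4a}+2\xi.
$$
Then $Qb=x/2+2x^2\le x$. Lemma 7 gives $\mathcal V\le5/2$ and $p_1-p_0\le9x/4\le4x$.

It remains to bound $\xi$. If $|A(R)|=d-2i$, then $R$ contains $i$ disjoint pairs of equal entries. There are $\binom d{2i}(2i-1)!!\le\binom d{2i}d^i$ choices of pairs, and each occurs with probability $N^{-i}$. With $\theta=\sqrt{d/N}$, this gives
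$$
\xi\le\sum_i\binom d{2i}\theta^{2i}\rho^{d-2i}\le(\rho+\theta)^d.
$$
For odd $d$ the term $\theta^d$ is absent, so $\xi\le(\rho+\theta)^d-\theta^d\le d\rho(\rho+\theta)^{d-1}$. ∎

### C.4 Proof of Corollary 4

Theorem 3 gives $Q^\star\ge1/(256\xi)$, which implies all three lower bounds.

The upper bounds use elementary attacks, for which we claim no novelty (compare Dai et al., 2020). Each attack waits until it can run a test on the first output bits. The real stream always passes, and the ideal stream fails with probability at least $1/2$. By Markov's inequality, a stream twice as long as the expected waiting time gives advantage at least $1/4$. Below, $s=\Theta(S/\log N)$ is small enough for the stored data to fit in $S$ bits.

1. For even $d$, wait for an element with $R_1=R_2,\dots,R_{d-1}=R_d$, and test that its output bit is zero. The expected wait is $N^{d/2}$.
2. For odd $d$, use only elements with $R_1=R_2,\dots,R_{d-2}=R_{d-1}$. Store the first $s$ distinct values of $R_d$ with their output bits. Then wait for a stored value to recur, and test for agreement. Since $s\le\sqrt N$, the expected wait is $O(N^{(d-1)/2}\cdot N/s)$.
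3. In general, store $s+1$ elements whose indices all lie in $[s]$, keeping one output bit of each. Test whether these $s+1$ linear equations in $s$ unknowns over $\mathbb F_2$ are consistent. The expected wait is $(s+1)(N/s)^d$. ∎

### C.5 Proof of Theorem 5

Let $r_1,\dots,r_t$ be the first $t$ indices in the stream, and let $\mathcal R$ be the set they form. For $(g_\sigma)$ as in Lemma 7, put
$$
h_\sigma(r,y)=\tfrac12\big(g_\sigma(r,y)-\mathbb E\,g_\sigma(r,Y)\big).
$$
Then $h_\sigma\le1$ and $\mu(h_\sigma^2)\le\mu(g_\sigma^2)/4$. Given the past, the values of $F$ outside $\mathcal R$ are uniform, so
$$
\mathbb E[g_\sigma(X_{t+1})\mid X_1,\dots,X_t]=\frac2N\sum_{r\in\mathcal R}h_\sigma(r,F(r)).
$$
Fix $\sigma$, and let $\psi(r)=\mathbb E\,e^{\lambda h_\sigma(r,Y)}$. Jensen's inequality gives $\psi\ge1$. By (4),
$$
\mathbb E\exp\Big(\lambda\sum_{r\in\mathcal R}h_\sigma(r,F(r))\Big)=\mathbb E\prod_{r\in\mathcal R}\psi(r)\le\mathbb E\prod_{i\le t}\psi(r_i)\le e^{t\phi(\lambda)\mu(h_\sigma^2)}.
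$$
Taking the maximum over states as in Lemma 8 shows that (7) holds with
$$
a=\frac{Q\phi(\lambda)}{2\lambda N},\qquad b=\frac{2S\ln2}{\lambda N}.
$$
For $\lambda=\ln(1+S/12)$ we have $a\le Qb/8$. The second part of Lemma 7 finishes the proof. ∎

## D Proof of Theorem 6

**Reductions.** If $N<S$, take $w=1$ and $m=j=N$. The algorithm has $2^N+1\le2^S$ states and detects every repetition, so its advantage is at least $\beta_k$.

Now let $N\ge S$, so that $k/N\le\eta$. For $0\le x\le\eta$ we have $1-x\ge e^{-x/(1-\eta)}$. With (5), this gives $\beta_k\le(1-e^{-B})/(1-\eta)$. It therefore suffices to attain advantage $(1-O(\varepsilon))(1-e^{-B})$.

If $B>\ln\ln S+1$, we use only the shortest prefix for which $B\ge\ln\ln S$. That prefix has $1-e^{-B}\ge1-\eta$, and each element adds at most $1$ to $B$. So we may assume $B\le\ln\ln S+1$. Then $Q\le N/2$, because either $Q\le k+1$, or $Q\le2BN/k$ by (6).

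**Parameters and memory.** Set
$$
w=\max\Big\{1,\Big\lfloor\frac{\eta^3N}{Qk}\Big\rfloor\Big\},\qquad m=\Big\lfloor\min\Big\{1,\frac k{\eta Q}\Big\}\frac Nw\Big\rfloor,\qquad j=\Big\lfloor\frac{S-1}{\log_2(S\ln^4S)}\Big\rfloor.
$$
Then $(1-O(\varepsilon))k\le j\le k$. The buckets cover a fraction $\gamma=mw/N\le\min\{1,k/(\eta Q)\}$ of $[N]$.

Since $w\ge\eta^3N/(2Qk)$, we have $m\le2k^2/\eta^4$. Counting the rejecting state, the number of states is
$$
1+\sum_{i\le j}\binom mi\le1+\Big(\frac{2ek^2}{\eta^4j}\Big)^j\le1+(S\ln^4S)^j\le2^S.
$$

Let $r_0=1-p_0$ and $r_1=1-p_1$ be the two rejection probabilities. The advantage is $D=r_0-r_1$.

**Rejection of the ideal stream.** Let $T\sim\mathrm{Binomial}(Q,\gamma)$ count the ideal elements that fall in some bucket. Given $T$, their buckets are i.i.d. uniform on $[m]$. The conditional acceptance probability is therefore
$$
\prod_{i<T}\Big(1-\frac{\min\{i,j\}}m\Big)\le e^{-\Psi_j(T)/m}.
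$$
Let $c=(1-3\eta)j/k$. We claim that $\Psi_j(T)\ge c\gamma NB$ with probability at least $1-\eta$.

- Suppose $Q\le k/\eta$. Then $N-mw\le w-1$, so $Q(1-\gamma)\le\eta^3$. With probability at least $1-\eta^3$ we have $T=Q$, and then $\Psi_j(T)\ge(j/k)NB$.
- Suppose $Q>k/\eta$. Then $\gamma Q\ge k/\eta-1\ge k/(2\eta)$. By Chebyshev's inequality, $T\ge(1-\eta)\gamma Q$ except with probability at most $2/(\eta k)\le\eta$. On this event $\Psi_j(T)\ge j(T-j)\ge(1-3\eta)j\gamma Q$. The claim follows because $NB\le kQ$.

Since $\gamma N/m=w$, the claim and (5) give
$$
r_0\ge(1-\eta)(1-e^{-cwB})\ge(1-O(\varepsilon))(1-e^{-wB}).\tag{16}
$$
If $w=1$, the real stream is never rejected, and (16) proves the theorem.

**False matches.** Suppose $w\ge2$, and put $\delta=\eta^3$, so that $Qkw/N\le\delta$. From any non-rejecting state, the ideal stream is later rejected with probability at most $Qjw/N\le\delta$. Thus every non-rejecting state has $V_t\in[1-\delta,1]$.

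Condition on a real history of length $t$ with no rejection and $|\mathcal L|=n$. Each stored bucket has been hit exactly once. The probabilities of rejecting at the next step, for an ideal and a real next element, are
$$
u_0=\frac{nw}N,\qquad u_1=\frac{n(w-1)}{N-t}.
$$
Their difference satisfies
$$
u_0-u_1=\frac{u_1}{w-1}\Big(1-\frac{wt}N\Big)\ge\frac{(1-\delta)u_1}{w-1}.
$$

If $n<j$, no other bucket has been hit. The probabilities of storing a new bucket are then $(m-n)w/N$ and $(m-n)w/(N-t)$, which differ by at most $2\gamma t/N$. If $n=j$, both are zero.

By symmetry, the value of a non-rejecting state depends only on $t$ and $|\mathcal L|$. Compared with leaving the state unchanged, rejecting lowers $V_{t+1}$ by at least $1-\delta$, and storing a bucket changes it by at most $\delta$. The increment $\Delta_{t,\sigma_t}$ has mean zero for an ideal next element. Its conditional mean for a real next element is therefore at least
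$$
\frac{(1-\delta)^2u_1}{w-1}-\frac{2\delta\gamma t}N.
$$
After a rejection the increment is zero, and we set $u_1=0$. The expectations of $u_1$ sum over $t$ to $r_1$. So (1) gives
$$
D\ge\frac{(1-\delta)^2r_1}{w-1}-E,\qquad\text{where }E=\frac{\delta\gamma Q(Q-1)}N.
$$
Substitute $r_1=r_0-D$ and solve for $D$. Since $w-1\le w-1+(1-\delta)^2\le w$, we obtain
$$
D\ge\frac{(1-\delta)^2r_0}w-E.\tag{17}
$$

We have $wB\le\delta$ by (6), so (16) gives $r_0/w\ge(1-O(\varepsilon))B$. Also $\gamma(Q-1)\le\kappa/\eta$, so (6) gives $E\le2\eta^2B$. Inserting both into (17),
$$
D\ge(1-O(\varepsilon))B\ge(1-O(\varepsilon))(1-e^{-B}).\qquad∎
$$
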